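# Batched Fixed-Budget Constrained Best Arm Identification in Grouped Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of the best feasible arm among $K$ arms with $M$ attributes each, when a budget of $T$ samples must be spent in $B$ batches. For instances with margin $\Delta$, we prove a lower bound and match it, up to absolute constants, in two regimes. At high confidence, the optimal error probability is $\exp(-\Theta(T\Delta^2/H_B))$, where $H_B=K+MK^{1/\lceil B/2\rceil}$. An even-numbered batch is therefore worth only a constant factor in the exponent, while the next batch can be worth a power of $K$. At moderate confidence we also determine the optimal budget for all $K,M,B$. For $K=M$ it is $\Theta(K^2\Delta^{-2}\log^{(r)}K)$, where $r$ is the largest integer with $r(r+1)/2\le B$. The matching algorithms need no knowledge of the instance.

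## 1 INTRODUCTION

In fixed-budget pure exploration, a learner spends a given number of samples and then recommends an arm. In the grouped version, each arm has several attributes that are sampled separately, and the recommended arm must meet a quality threshold on all of them. A treatment, for example, may have to be acceptable for every patient subgroup as well as good on average.

Mukherjee and Moharir (2026) propose the algorithm FCSR for this problem. Inside each round of Successive Rejects it runs two routines. APT looks for attributes near the threshold, and SampleUntilFeasible (SUF) re-examines attributes that appear to violate it. Both choose each sample after seeing the previous one. Trials and surveys, however, usually run in a few waves. We ask how far the guarantee of FCSR can be improved when only $B$ waves are available.

**Our Contributions.**

- We show that the minimax error exponent is governed by $H_B=K+MK^{1/\lceil B/2\rceil}$. When all attribute means are at distance $\Delta$ from the threshold and some arm is infeasible, the corresponding quantity in the stated guarantee of FCSR is at least $KM\log K$. For $K=M$, three batches improve on this by a factor of order $\sqrt K\log K$, and a fourth batch gains only a constant.
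- We determine the minimax budget at moderate confidence. The lower bound shows that searches over attributes must be nested inside eliminations of arms, and that they cannot be overlapped. For $K=M$, a budget of $O(KM/\Delta^2)$ requires $(\frac12+o(1))(\log^*K)^2$ batches, and this many suffice.

All constants are independent of $K$, $M$ and $B$. The lower bounds allow randomization, adaptive batch sizes and knowledge of $\Delta$. Between the two confidence regimes, our bounds differ by a factor of at most $O(\log KM)$.

**Related Work.** Dharod et al. (2024) study constrained grouped bandits at fixed confidence. Cai and Kandasamy (2025) and Zhu et al. (2026) treat related fixed-confidence models. At fixed budget, Faizal and Nair (2022) consider a single constraint, and Li et al. (2026) consider depth-two max–min trees. Degenne (2023) shows that testing whether $M$ means all exceed a threshold can cost a factor $M$ relative to an oracle allocation. To our knowledge, none of these works gives a trade-off between batches and budget.

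The closest results on batching concern problems with one level. Agarwal et al. (2017) identify the best of $K$ unconstrained arms in $B$ batches with $O(K\Delta^{-2}(\log^{(B)}K+\log(1/\delta)))$ samples. They also show that a linear budget needs $\Theta(\log^*K)$ batches. Goyal and Saks (2010) and Cohen-Addad et al. (2018) prove iterated-logarithm trade-offs for noisy OR and MAX. In these results each batch buys one more logarithm. Moreover, in the unconstrained bandit problem the coefficient of $\log(1/\delta)$ does not depend on $B$. Both properties fail for grouped bandits.

We use several known ideas. Tower schedules appear in the batching papers above, and our selection lemma is the median elimination argument of Even-Dar et al. (2006). Karnin (2016) separates search from verification, and our recheck step is a batched form of SUF. Komiyama et al. (2022) use changes of measure that vary between batches.

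## 2 PROBLEM FORMULATION

**Constrained Grouped Bandit Setting.** Let $K,M\ge2$. Pulling attribute $(i,j)\in[K]\times[M]$ yields an independent sample from an $R$-sub-Gaussian distribution with mean $\mu_{ij}$. Arm $i$ has mean $\mu_i=\frac1M\sum_j\mu_{ij}$, and it is *feasible* if $\min_j\mu_{ij}>\tau$, where $\tau$ is known. We write $i^\star$ for the feasible arm of largest mean, with $i^\star=0$ if no arm is feasible.

Fix $0<\Delta\le R$. Call arm $i$ *clearly infeasible* if $\min_j\mu_{ij}\le\tau-\Delta$. The class $\mathcal C(\Delta)$ consists of the instances in which either

1. every arm is clearly infeasible, or
2. $\min_j\mu_{i^\star j}\ge\tau+\Delta$, and every other arm is clearly infeasible or has $\mu_i\le\mu_{i^\star}-\Delta$.

**Objective.** Before each of $B$ batches, the learner chooses how often to pull each attribute, using earlier batches and internal randomness. It makes at most $T$ pulls on every sample path and then outputs $\hat\imath\in\{0,\dots,K\}$. Let $T_B(\delta)$ be the least $T$ for which some learner has $\mathbb P(\hat\imath\ne i^\star)\le\delta$ throughout $\mathcal C(\Delta)$.

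## 3 LOWER BOUND

**Complexity Parameter Definitions.** Logarithms are natural, and $\log^{(a)}$ is the $a$-fold iterate of $y\mapsto\max\{1,\log y\}$. For integers $a,b\ge1$, let

$$\rho(a,b)=\sum_{t=1}^a\big(1+(b-t)_+\big).$$

Our two complexity parameters are

$$H_B=K+MK^{1/\lceil B/2\rceil},\qquad 
\Lambda_B=\min_{\rho(a,b)\le B}\max\{\log^{(a)}K,\ \log^{(b)}M\}.$$

For $x\ge1$, define the tower $x_1=x$, $x_{s+1}=e^{x_s}$, and put

$$a(x)=\min\{t\ge1:x_{t+1}\ge K\},\qquad b(x)=\min\{s\ge1:x_{s+1}\ge M\}.$$

We have $\log^{(t)}K\le x$ exactly when $K\le x_{t+1}$, and $\rho$ is increasing in each argument. Hence

$$x\ge\Lambda_B\iff\rho(a(x),b(x))\le B.\tag{1}$$

**Remark 1.** For $M=2$ we have $H_B=\Theta(K)$ and $\Lambda_B=\log^{(B)}K$, which are the unconstrained rates. For $K=2$ we have $\Lambda_B=\log^{(B)}M$, as for noisy OR. The new behaviour requires both parameters to be large.

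**Theorem 1 (Lower Bound).** *There is an absolute constant $c>0$ such that, for all $K,M\ge2$, $B\ge1$ and $\delta\le1/10$,*

$$T_B(\delta)\ \ge\ c\,\frac{R^2}{\Delta^2}\Big(H_B\log\frac1\delta+KM\Lambda_B\Big).$$

*The bound already holds for Gaussian instances whose attribute means all equal $\tau\pm\Delta$.*

*Proof Sketch and Discussion.* For the first term, every arm displays a violated attribute in each odd batch. For a small random set of arms this violation is a decoy, which disappears in the next batch. The learner discovers the set only after committing that next batch. Each reduction in the number of doubtful arms thus takes two batches.

For the second term, we follow the likelihood ratio of one arm. With information $x_t$ per attribute, this ratio barely falls for $b-t$ batches. In the next batch it can fall only to about $1/x_{t+1}$. Only then can the learner afford information $x_{t+1}$ per attribute, and a new search begins. The lengths of these searches add up to $\rho(a,b)$. Appendix A has the full proof.

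## 4 BATCHED ALGORITHMS

### 4.1 Notation

Every empirical mean below is computed from a single batch, and ties are broken by index. An arm is *alive* until it is eliminated. Both algorithms take only $T,B,K,M,\tau$ as input. If a batch would exceed the budget, they stop and return $0$.

### 4.2 Algorithm description

The first algorithm alternates between finding the worst attribute of an arm and rechecking it. The weight $w_i$ sets how closely arm $i$ is searched. It grows quickly when little weight is ranked above $i$, which avoids losing a factor of $B$ in the budget.

**Algorithm 1: SearchAndRecheck.** Set

$$m=\min\{\lceil B/2\rceil,K\},\quad q=6\max\Big\{K^{1/m},\frac KM\Big\},\quad N=\Big\lfloor\frac{T}{9Mq}\Big\rfloor,\quad w_0=\min\Big\{N,\frac{qN}K\Big\}.$$

For stages $t=1,\dots,m$:

1. **Weights.** If $t=1$, all arms are *active* with weight $w_0$. If $t>1$:
   - Return $0$ if no arm is alive. Return the top-ranked alive arm if its weight is $N$.
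   - For each alive arm $i$, let $\sigma_i$ be the total weight of alive arms ranked above it, and let $g_i=qe^{-m\sigma_i/N}$.
   - The arms with $g_i\ge2$ are active. Update their weights simultaneously by $w_i\leftarrow\min\{N,g_iw_i\}$.
2. **Search batch.** Pull every attribute of every active arm $i$ exactly $\lceil w_i\rceil$ times. If $t=1$, fix a ranking of the arms by decreasing empirical arm mean.
3. **Recheck batch (if $t<m$).** For each active arm, pull its empirically lowest attribute $N$ times. The arm *passes* if the new empirical mean exceeds $\tau$, and is eliminated otherwise.
4. **Decision (if $t=m$).** An active arm passes if all its empirical attribute means exceed $\tau$. Return the top-ranked arm that passes with weight $N$, or $0$ if there is none.

This uses at most $2m-1\le B$ batches.

The second algorithm keeps the nested form of FCSR, but shortens the inner search as arms are eliminated.

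**Algorithm 2: NestedRejects.** Set $x=\Lambda_B$, $a=a(x)$, $b=b(x)$ and $u=T/(48KMx)$. For stages $t=1,\dots,a$, treating all alive arms in parallel:

1. Declare all $M$ attributes of the arm *suspects*.
2. **Selection batches.** For $s=t,\dots,b-1$, pull each suspect $\lceil4^{s-t}ux_s\rceil$ times. Keep the $\lceil M/x_{s+1}^4\rceil$ empirically lowest suspects.
3. **Test batch.** Pull each suspect $\lceil ux_{\max\{b,t\}}\rceil$ times. Eliminate the arm if some suspect has empirical mean at most $\tau$.
4. Rank the remaining arms by their empirical arm means in the first batch of this stage. Keep the top $k_{t+1}=\lceil K/x_{t+1}^2\rceil$, or all of them if fewer remain.

Since $k_{a+1}=1$, at most one arm survives. Return it, or $0$ if there is none. By (1), this uses $\rho(a,b)\le B$ batches.

### 4.3 Theoretical Analysis

In the next two theorems, $C$ is an absolute constant and the instance lies in $\mathcal C(\Delta)$.

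**Theorem 2 (Performance of SearchAndRecheck).** *If $T\ge CR^2\Delta^{-2}KM\log(KM)$, then*

$$\mathbb P(\hat\imath\neq i^\star)\le4\exp\Big(-\frac{T\Delta^2}{CR^2H_B}\Big).$$

**Theorem 3 (Performance of NestedRejects).** *If $T\ge CR^2\Delta^{-2}KM\Lambda_B$, then $\mathbb P(\hat\imath\neq i^\star)\le\min\{K,M\}^{-10}$.*

*Proof Sketch.* For Theorem 2, we show that the weights with which clearly infeasible arms pass sum to less than $N$, except with exponentially small probability. This bounds the cost and forces the weight of $i^\star$ to reach $N$. For Theorem 3, we show that fewer than $k_{t+1}$ arms can displace $i^\star$ in stage $t$. Appendix B has the full proofs.

**Corollary 4.** *Let $\delta\le1/10$. With absolute implied constants,*

$$T_B(\delta)=
\begin{cases}
\Theta\big(R^2\Delta^{-2}H_B\log(1/\delta)\big)&\text{if }\log(1/\delta)\ge KM\log(KM)/H_B,\\[2pt]
\Theta\big(R^2\Delta^{-2}KM\Lambda_B\big)&\text{if }\delta\ge\min\{K,M\}^{-10}.
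\end{cases}$$

*For every $\delta\le 1/10$, Theorem 1 is tight within a factor $O(\log KM)$.*

## 5 COMPARISON OF RATES

Take $K=M$, the case considered in the lower bound of Mukherjee and Moharir. The minimum defining $\Lambda_B$ is then attained with $a=b$, and $\rho(r,r)=r(r+1)/2$. This gives the following rates.

| Batches $B$ | Order of $H_B$ | $\Lambda_B$ |
|---|---|---|
| 1, 2 | $K^2$ | $\log^{(1)} K$ |
| 3, 4 | $K^{3/2}$ | $\log^{(2)}K$ |
| 5 | $K^{4/3}$ | $\log^{(2)}K$ |
| 6 | $K^{4/3}$ | $\log^{(3)}K$ |
| 7, 8 | $K^{5/4}$ | $\log^{(3)}K$ |
| 9 | $K^{6/5}$ | $\log^{(3)}K$ |
| 10 | $K^{6/5}$ | $\log^{(4)}K$ |

Reaching the fully sequential exponent up to a constant takes $\Theta(\log K)$ batches. Making $\Lambda_B$ constant takes $(\frac12+o(1))(\log^*K)^2$ batches.

On our lower-bound instances, the hardness parameter $H_{FC}$ of Mukherjee and Moharir is at least $KM/\Delta^2$. Their stated exponent is therefore $O(T\Delta^2/(R^2KM\log K))$. Theorem 2 improves it by a factor of order $KM\log K/H_B$, and by Theorem 1 no $B$-batch learner gains more on all these instances. Their bound is instance-dependent, so it can be the better one when the gaps are very unequal.

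## 6 CONCLUSIONS

We determined the minimax budget for every number of batches, at both high and moderate confidence. The error exponent improves with every second batch, and for $K=M$ the moderate-confidence budget improves at the triangular numbers. The logarithmic gap at intermediate confidence remains open, as do instance-dependent versions of these trade-offs.

## A PROOF OF LOWER BOUND

### A.1 Proof Strategy

Fix a $B$-batch learner with budget $T$ and error at most $\delta\le1/10$ on $\mathcal C(\Delta)$. Call an attribute *good* if its law is $\mathcal N(\tau+\Delta,R^2)$ and *bad* if its law is $\mathcal N(\tau-\Delta,R^2)$. The KL divergence between these laws, in either direction, is $\kappa=2\Delta^2/R^2$.

In every instance below, each arm has exactly one bad attribute, except that one arm may have none. All such instances lie in $\mathcal C(\Delta)$. We use one construction for each term of Theorem 1.

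### A.2 Decoy Class

Let $\omega$ be a finitely supported random variable, independent of the learner's randomness. Let $\mathcal G^0_\omega$ be an instance with $i^\star=0$, and $\mathcal G^1_\omega$ an instance with $i^\star\ne0$.

A *script* labels each attribute good or bad in each batch, as a function of $\omega$. The labels may change between batches. Let $\mathbb Q$ be the joint law of $\omega$ and the learner's run when rewards follow the script.

**Lemma 5.** *Suppose that, for $z=0,1$, the $\mathbb Q$-expected number of pulls at which the script disagrees with $\mathcal G^z_\omega$ is at most $D$. Then $\log\frac1{4\delta}\le2\kappa D$.*

*Proof.* Let $\mathbb P^z$ be the joint law when rewards come from $\mathcal G^z_\omega$. The chain rule gives $\mathrm{KL}(\mathbb Q,\mathbb P^z)\le\kappa D$.

One of the events $\{\hat\imath\ne0\}$ and $\{\hat\imath=0\}$ has $\mathbb Q$-probability at least $1/2$. That event has probability at most $\delta$ under $\mathbb P^0$ or $\mathbb P^1$, respectively. By data processing, $\kappa D\ge\frac12\log\frac1\delta-\log2$. ∎

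**Lemma 6 (Decoy Class Lower Bound).** $\log\frac1{4\delta}\le16\kappa T/H_B$.

*Proof.* **Step 1: The term $K$.** In the script and in $\mathcal G^0_\omega$, let attribute $1$ be the bad attribute of every arm. Take $\omega$ uniform in $[K]$, and obtain $\mathcal G^1_\omega$ by making $(\omega,1)$ good. Under $\mathbb Q$ the run is independent of $\omega$, so Lemma 5 applies with $D=T/K$.

**Step 2: The decoys.** Let $m=\lceil B/2\rceil$. By adding an empty batch if needed, assume $B=2m$. Set $k_t=\lfloor K^{(m+1-t)/m}\rfloor$ for $1\le t\le m+1$, so that $k_{t+1}/k_t\le2K^{-1/m}$.

Let $\omega$ consist of a uniformly random chain

$$[K]=A_1\supseteq\dots\supseteq A_{m+1},\qquad |A_t|=k_t,$$

and independent uniform indices $J_{i,t}\in[M]$ for $i\in[K]$ and $t\le m+1$. Put $d(i)=\max\{t:i\in A_t\}$.

In $\mathcal G^0_\omega$, the bad attribute of arm $i$ is $J_{i,d(i)}$. The instance $\mathcal G^1_\omega$ is the same, except that the single arm in $A_{m+1}$ has no bad attribute. The script assigns bad attributes as follows.

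| | Batch $2t-1$ | Batch $2t$ |
|---|---|---|
| $d(i)\le t$ | $J_{i,d(i)}$ | $J_{i,d(i)}$ |
| $d(i)>t$ | $J_{i,t}$ | none |

**Step 3: Counting disagreements.** The script before batch $2t-1$ is determined by

$$\mathcal H_t=\sigma\big(A_1,\dots,A_t;\ J_{i,s}\text{ for }i\in[K],\ s<t\big).$$

Under $\mathbb Q$, the allocation in batch $2t-1$ is therefore conditionally independent of $\omega$ given $\mathcal H_t$. A disagreement at $(i,j)$ in this batch, with either instance, requires $d(i)>t$ and $j\in\{J_{i,t},J_{i,d(i)}\}$. Given $\mathcal H_t$, this has probability at most $(k_{t+1}/k_t)(2/M)$.

For batch $2t$, enlarge $\mathcal H_t$ by the indices $J_{i,t}$, $i\in[K]$. The enlarged $\sigma$-field determines the script through batch $2t-1$, because in that batch every arm of $A_t$ displays $J_{i,t}$, whether or not it belongs to $A_{t+1}$. The allocation in batch $2t$ is thus conditionally independent of $\omega$ given this $\sigma$-field. A disagreement requires $d(i)>t$ and $j=J_{i,d(i)}$, which has conditional probability at most $(k_{t+1}/k_t)/M$.

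Summing over pulls, Lemma 5 applies with $D=4T/(MK^{1/m})$. Together with Step 1, this gives

$$\log\frac1{4\delta}\le\frac{8\kappa T}{\max\{K,MK^{1/m}\}}\le\frac{16\kappa T}{H_B}.\qquad∎$$

### A.3 Hidden Attribute Class

Consider any batched procedure that samples one arm with $M$ attributes. Let $\mathbb P_1$ be its law when all attributes are good. Let $\mathbb P_0$ be its law when one uniformly random attribute is bad. We use the following notation.

- $\mathcal F_h$ is generated by all internal randomness and the first $h$ batches.
- The *information* in $p$ pulls is $\kappa p$. The information in batch $h$ is $I_h$, which is $\mathcal F_{h-1}$-measurable.
- $L_j(h)$ is the likelihood ratio, bad against good, of the samples of attribute $j$ in the first $h$ batches.
- $Z_h=\frac1M\sum_jL_j(h)$. This is the density of $\mathbb P_0$ with respect to $\mathbb P_1$ on $\mathcal F_h$.

Under $\mathbb P_1$, the likelihood ratio $L$ of $p$ fresh samples satisfies $\log L\sim\mathcal N(-\kappa p,2\kappa p)$. Hence

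$$\mathbb E_1L=1,\qquad\mathbb E_1L^2=\mathbb E_1L^{-1}=e^{2\kappa p}.\tag{2}$$

The next lemma shows that a short search gives almost no evidence of feasibility.

**Lemma 7.** *Let $y_1=y\ge1024$ and $y_{s+1}=e^{y_s}$, and let $r\ge1$ satisfy $y_{r+1}\le M$. Fix $h$ and an $\mathcal F_h$-measurable set $S\subseteq[M]$ with $|S|\ge M/2$. With $\mathbb P_1$-probability at least $1-e^{-y/8}$, the following holds for every $1\le s\le r$: if $I_{h+1},\dots,I_{h+s}\le My/256$, then*

$$\frac1{|S|}\sum_{j\in S}\frac{L_j(h+s)}{L_j(h)}\ge\frac12.$$

*Proof.* Condition on $\mathcal F_h$. Stop the procedure just before any later batch with information above $My/256$. It suffices to prove the displayed inequality for the stopped procedure.

*Discard* attribute $j$ at step $s$ if it has not yet been discarded and receives information above $y_s/8$ in batch $h+s$. This is decided before the batch is observed. Let $W_j(s)=L_j(h+s)/L_j(h)$ if $j$ has not been discarded by step $s$, and let $W_j(s)=0$ otherwise. By (2),

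$$\mathbb E_1W_j(s)^2\le e^{(y_1+\dots+y_s)/4}\le e^{y_s/2}=\sqrt{y_{s+1}}.\tag{3}$$

Let $W(s)$ be the average of $W_j(s)$ over $S$, so that $W(0)=1$. We show that $W(s)\ge1/2$ for all $s\le r$. Write $W(s)-W(s-1)=\xi_s-\zeta_s$, where

$$\zeta_s=\frac1{|S|}\sum_{j\in S}W_j(s-1)\,\mathbf 1\{j\text{ is discarded at step }s\}.$$

The $\xi_s$ are martingale differences, and each is an average of conditionally independent centred terms. Thus (3) gives

$$\sum_{s\le r}\mathbb E_1\xi_s^2\le\frac2M\sum_{s\le r}\sqrt{y_{s+1}}\le\frac4{\sqrt M}\le4e^{-y/2}.$$

By Doob's inequality, all partial sums of the $\xi_s$ are at least $-1/4$, except with probability $64e^{-y/2}$.

The fraction of $S$ discarded at step $s$ is at most $y/(16y_s)$. Hence $\zeta_1\le1/16$. For $s\ge2$, Cauchy–Schwarz and (3) give $\mathbb E_1\zeta_s\le\frac14\sqrt y\,y_s^{-1/4}$. These bounds sum to at most $\frac12\sqrt y\,e^{-y/4}$. By Markov's inequality, $\sum_{s\ge2}\zeta_s\le1/8$ except with probability $4\sqrt y\,e^{-y/4}$.

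Outside the two exceptional events, $W(s)\ge1-\frac14-\frac1{16}-\frac18>\frac12$. Their total probability is at most $e^{-y/8}$. ∎

**Lemma 8 (Hidden Attribute Class Lower Bound).** $\kappa T\ge KM\Lambda_B/10240$.

*Proof.* Put $\eta=\kappa T/(KM)$.

**Step 1: Reduction to one arm.** Given one arm, place it at a uniformly random position $U\in[K]$. Simulate the other arms, each with an independent uniform bad attribute. Run the learner, and *accept* if it outputs $U$.

Under $\mathbb P_0$ all $K$ arms are independent and identically distributed, so $U$ is independent of the learner's run. Therefore

$$\mathbb P_1(\text{accept})\ge\frac9{10},\qquad\mathbb P_0(\text{accept})\le\frac1{10K},\qquad\mathbb E_0\sum_hI_h\le M\eta.\tag{4}$$

**Step 2: $\eta\ge1/10$.** For this step only, stop and accept before any batch that would take the total information above $10M\eta$. By (4) and Markov's inequality, the stopped test accepts with probability at least $0.9$ under $\mathbb P_1$ and at most $0.15$ under $\mathbb P_0$.

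By convexity and the chain rule, its laws satisfy $\mathrm{KL}(\mathbb P_1,\mathbb P_0)\le10\eta$. Pinsker's inequality gives $0.75\le\sqrt{5\eta}$, so $\eta\ge1/10$.

**Step 3: Stages.** Let $x=10240\eta\ge1024$, and suppose for a contradiction that $x<\Lambda_B$. Write $a=a(x)$ and $b=b(x)$. By (1), we can add empty batches so that the test has exactly $\rho(a,b)-1$ batches.

Divide them into $a$ consecutive stages. Stage $t$ has $1+(b-t)_+$ batches, except that the final batch of stage $a$ is missing. Set $\theta_1=1$ and $\theta_t=x_t^{-1/2}$ for $t\ge2$. Let $S_t$ be the set of attributes with $L_j\ge\theta_t$ at the start of stage $t$.

**Step 4: A high probability event.** Draw the sample sequence of each attribute in advance. Call an attribute *$t$-low* if some prefix of its sequence, of information at most $x_t/64$, has likelihood ratio below $e^{-x_t/2}$.

Under $\mathbb P_1$, the reciprocal of the likelihood ratio is a submartingale. By (2) and Doob's inequality, an attribute is $t$-low with probability at most $e^{x_t/32-x_t/2}\le e^{-x_t/4}$.

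Let $\mathcal E$ be the event that all of the following hold.

1. $\sum_hZ_{h-1}I_h\le10M\eta$.
2. For every $t\le a$, at most $M/4$ attributes are $t$-low.
3. For every $t\le a$ with $t<b$, the conclusion of Lemma 7 holds from the start of stage $t$, with $y=x_t$, $r=b-t$ and $S=S_t$. If $|S_t|<M/2$, use $S=[M]$ instead.

Lemma 7 applies in item 3 because $y_{r+1}=x_b<M$. Item 1 fails with probability at most $1/10$, since

$$\mathbb E_1\sum_hZ_{h-1}I_h=\mathbb E_0\sum_hI_h\le M\eta.$$

Items 2 and 3 fail with total probability at most $\sum_t(4e^{-x_t/4}+e^{-x_t/8})<1/10$. Hence $\mathbb P_1(\mathcal E)\ge0.8$.

**Step 5: The likelihood ratio stays large.** We claim that on $\mathcal E$, for every $t\le a$, we have $|S_t|\ge M/2$, and $Z\ge\theta_t/4$ at the start of stage $t$ and after each of its first $(b-t)_+$ batches.

Initially $S_1=[M]$ and $Z_0=1$. Suppose the claim holds up to the start of a batch $h$ in stage $t$. The $\theta_t$ decrease, so $Z_0,\dots,Z_{h-1}\ge\theta_t/4$. Item 1 then gives

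$$I_1+\dots+I_h\le\frac{40M\eta}{\theta_t}=\frac{Mx}{256\,\theta_t}\le\frac{Mx_t}{256}.$$

The last step is an equality for $t=1$, and uses $x\le\sqrt{x_t}$ for $t\ge2$.

If $h$ is among the first $(b-t)_+$ batches of the stage, item 3 gives $Z_h\ge\theta_t|S_t|/(2M)\ge\theta_t/4$.

Otherwise $h$ ends the stage. At most $M/4$ attributes have received total information above $x_t/64$, and at most $M/4$ are $t$-low. Every other attribute has $L_j(h)\ge e^{-x_t/2}=\theta_{t+1}$. Thus $|S_{t+1}|\ge M/2$ and $Z_h\ge\theta_{t+1}/2$. This proves the claim.

**Step 6: Conclusion.** If $a\ge2$ then $x_a<K$, so in all cases $\theta_a\ge K^{-1/2}$. By Step 5, the final likelihood ratio is at least $1/(4\sqrt K)$ on $\mathcal E$. With $\mathbb P_1$-probability at least $0.7$, this bound holds and the test accepts. Changing measure gives

$$\mathbb P_0(\text{accept})\ge\frac{0.7}{4\sqrt K}>\frac1{10K},$$

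which contradicts (4). Hence $x\ge\Lambda_B$. ∎

### A.4 Complete Lower Bound

For $\delta\le1/10$ we have $\log\frac1{4\delta}\ge\frac13\log\frac1\delta$. Lemmas 6 and 8 therefore give

$$\kappa T\ge\max\Big\{\frac{H_B}{48}\log\frac1\delta,\ \frac{KM\Lambda_B}{10240}\Big\}.$$

Since $\kappa=2\Delta^2/R^2$, Theorem 1 follows. ∎

## B PROOF OF UPPER BOUNDS

An average of $p$ independent $R$-sub-Gaussian samples exceeds its expectation by $\varepsilon$ or more with probability at most $e^{-p\varepsilon^2/(2R^2)}$. The same bound holds for the lower tail.

**Lemma 9 (Selection).** *Pull each of at most $M$ attributes $p$ times, and keep the $k$ empirically lowest. The probability that this raises the smallest true mean by more than $\varepsilon$ is at most $(1+M/k)e^{-p\varepsilon^2/(8R^2)}$.*

*Proof.* Fix an attribute of smallest mean. If the stated event occurs, then either this attribute is overestimated by at least $\varepsilon/2$, or all $k$ retained attributes are underestimated by at least $\varepsilon/2$. Apply the tail bound to the first event. For the second, apply Markov's inequality to the number of such underestimates. ∎

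### B.1 Proof of Theorem 2

We analyse the algorithm without its budget cut-off. We then show that the cut-off is not reached on a good event.

**Step 1: Parameters.** Let $\beta=\Delta^2/(64R^2)$. We have $Mq\le6KM$, and also $Mq\le12H_B$ because $K^{1/K}\le2$. For $C$ large enough, the assumption on $T$ gives $N\ge T/(18Mq)$ and $w_0\ge T/(108KM)$. Consequently,

$$\beta N\ge\beta w_0\ge\log(2MK^2),\qquad qN/K\ge w_0\ge1.\tag{5}$$

**Step 2: The good event.** Condition on the past at the start of a stage. A clearly infeasible active arm of weight $w$ passes with probability at most $2Me^{-2\beta w}$. For $t<m$, this follows from Lemma 9 with $k=1$ and $\varepsilon=\Delta/2$, together with the tail bound for the recheck. For $t=m$, it follows from the tail bound for the violated attribute. These events are conditionally independent across arms.

Let $Y$ be the sum of the weights over all passes by clearly infeasible arms. There are at most $Km\le K^2$ arm–stage pairs, and all weights are at least $w_0$. Successive conditioning and (5) give

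$$\mathbb Ee^{\beta Y}\le(1+2Me^{-\beta w_0})^{K^2}\le e.$$

Hence $\mathbb P(Y\ge N)\le e^{1-\beta N}$.

When $i^\star\ne0$, we also exclude three further events:

- $i^\star$ fails a recheck;
- $i^\star$ is active with weight $N$ in stage $m$ and does not pass;
- an arm with $\mu_i\le\mu_{i^\star}-\Delta$ is ranked above $i^\star$.

The ranking uses at least $Mw_0\ge N$ samples per arm. These events therefore have total probability at most $(2K+M)e^{-16\beta N}\le e^{-\beta N}$.

The good event is that $Y<N$ and none of these three events occurs. Its probability is at least $1-4e^{-\beta N}$, and we assume it from now on. If $i^\star\neq0$, then $i^\star$ stays alive and every arm ranked above it is clearly infeasible.

**Step 3: Two invariants.** The factors $g_i$ decrease down the ranking. So the active arms form a prefix of the alive arms, and by induction the weights of alive arms are non-increasing down the ranking.

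Also, when a clearly infeasible arm is active in a stage $t\ge2$, its old weight is the term of $Y$ from its most recent pass. Each term of $Y$ arises in this way at most once.

**Step 4: Correctness.** Any arm that is returned has passed with weight $N$. Since $Y<N$, it is not clearly infeasible. This settles the case $i^\star=0$. When $i^\star\ne0$, it also shows that a return at the start of a stage is correct.

It remains to treat the case where $i^\star\ne0$ and the search batch of stage $m$ is reached. For $t\ge2$, let $P_t$ be the total old weight of the active arms above $i^\star$. By Step 3, $\sum_tP_t<N$.

Before capping at $N$, the weight of $i^\star$ is multiplied in stage $t$ by at least $(q/2)e^{-mP_t/N}$. Indeed, if $i^\star$ is active, then $\sigma_{i^\star}=P_t$. If it is not, the first inactive alive arm $i$ has $\sigma_i=P_t$, so the stated factor is below $1$.

The final weight of $i^\star$ is therefore $N$, because

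$$\frac{qN}K\Big(\frac q2\Big)^{m-1}e^{-m}\ge\frac NK\Big(\frac q{2e}\Big)^m\ge N.$$

This weight cannot have reached $N$ in an earlier stage, since the top alive arm would then have had weight $N$ and been returned. So $i^\star$ is active with weight $N$ in stage $m$, and it passes. No arm above it passes with weight $N$, so the output is $i^\star$.

**Step 5: Budget compliance.** In a stage $t\ge2$, let $v_1\ge v_2\ge\cdots$ be the old weights of the active arms. The new weights of all but the first sum to at most

$$q\sum_{l\ge2}v_{l-1}e^{-m(v_1+\dots+v_{l-1})/N}\le q\int_0^\infty e^{-my/N}\,dy=\frac{qN}m.$$

Over all stages, these arms contribute at most $qN$.

The first active arm is either clearly infeasible or $i^\star$. Stages of the former kind contribute at most $qY<qN$, by Step 3. In stages of the latter kind, the weight of $i^\star$ grows by a factor $q\ge6$ until it is capped, which happens at most once. These stages contribute at most $3N\le qN$. Stage 1 contributes $Kw_0\le qN$. The total weight over all active arm–stage pairs is thus at most $4qN$.

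There are at most $4K$ such pairs. If $w_0=N$, only stage 1 draws samples. Otherwise every pair has weight at least $qN/K$. Using $K\le qN$ and $K\le Mq/6$, the number of pulls is at most

$$M(4qN+4K)+4KN\le9MqN\le T.$$

The error probability is therefore at most $4e^{-\beta N}$, and $N\ge T/(216H_B)$ by Step 1. ∎

### B.2 Proof of Theorem 3

Let $\lambda=u\Delta^2/(128R^2)$. For $C$ large enough, $\lambda\ge100$ and $u\ge1$. We use $x_{s+1}\ge ex_s$ throughout.

**Step 1: Budget compliance.** Rounding at most doubles the number of pulls per suspect. In stage $t$, the first batch costs at most $2uMx_t$ per arm.

If $t<b$, the stage has further batches. Since $4^{s-t}\le x_s^2$, their cost per arm is at most

$$2u\Big(\sum_{s=t+1}^b\frac M{x_s}+\sum_{s=t+1}^{b-1}x_s^3+x_b\Big)\le2u(M+3M+M).$$

Here we used $x_b<M$, $x_{b-1}<\log M$ and $2(\log M)^3\le3M$. Stage $t$ thus costs at most $12uMx_t$ per arm.

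Put $k_1=K$. Since $x_a<K$ when $a\ge2$,

$$\sum_{t=1}^ak_tx_t\le Kx+\sum_{t=2}^a\Big(\frac K{x_t}+x_t\Big)\le4Kx.$$

The total cost is at most $48uKMx=T$.

**Step 2: Few arms threaten $i^\star$.** Condition on the past at the start of stage $t$, and consider a clearly infeasible arm. Apply Lemma 9 to selection batch $s$ with $\varepsilon_s=2^{-(s-t)}\Delta/4$. The failure probability is at most $2e^{-(\lambda-4)x_s}$.

If no selection fails, some final suspect has mean at most $\tau-\Delta/2$. The test then misses it with probability at most $e^{-16\lambda x_{\max\{b,t\}}}$. In total, the arm survives the test with probability at most

$$p_t=4e^{-(\lambda-4)x_t}.$$

Call an alive arm $i\ne i^\star$ a *threat* in either of two cases:

- it is clearly infeasible and survives the test;
- it is not clearly infeasible, and the first batch of the stage overestimates $\mu_i$ by at least $\Delta/2$.

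The second case has probability at most $e^{-16\lambda Mx_t}\le p_t$. Threats are conditionally independent across arms. With $k=k_{t+1}\ge Ke^{-2x_t}$, the probability of at least $k$ threats is at most

$$\Big(\frac{eKp_t}k\Big)^k\le e^{-(\lambda-9)x_tk}\le e^{-18(x_t+\log K)}.$$

The last step uses $x_tk\ge\max\{x_t,Ke^{-2x_t}\}\ge\frac14\log K$, which gives $5x_tk\ge x_t+\log K$.

**Step 3: Conclusion.** If $i^\star=0$, an error requires at least $k_{a+1}=1$ threat in stage $a$, so Step 2 gives the result.

Suppose $i^\star\ne0$ is alive in stage $t$, and let $s=\max\{b,t\}$, so that $x_s\ge\max\{x_t,\log M\}$. The test eliminates $i^\star$ with probability at most $Me^{-64\lambda x_s}$. Its arm mean is underestimated by at least $\Delta/2$ with probability at most $e^{-16\lambda Mx_t}$. Each of these is at most $e^{-18(x_t+\log M)}$.

If neither event occurs, every surviving arm ranked above $i^\star$ is a threat. Thus $i^\star$ is kept whenever there are fewer than $k_{t+1}$ threats. Summing over stages,

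$$\mathbb P(\hat\imath\ne i^\star)\le3\min\{K,M\}^{-18}\sum_{t\ge1}e^{-18x_t}\le\min\{K,M\}^{-10}.\qquad∎$$
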